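\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Easy and hard volume budgets\\ in discrete robust selection problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider robust single-stage selection problems in which each uncertain cost either keeps its nominal value or rises by a given integer deviation, and the total rise is limited by a budget $\Gamma$. These problems are $\Sigma^p_2$-hard, although they are easy for a zero or a non-restricting budget. We determine how their difficulty depends on the size of $\Gamma$ relative to the largest deviation $D$. They can be solved in $2^{O(\kappa\log D)}$ time, up to a polynomial factor, where
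$$\kappa=D^2/\Gamma+\min\{\Gamma^{2/5},D^{2/3}\}.$$
Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(\kappa/\log D)$ for any relation $\Gamma=\Theta(D^\gamma)$ with rational $\gamma\ge1$. Thus, as the budget grows, the exponent falls from about $D$ to about $D^{4/7}$, attained at $\Gamma=D^{10/7}$, and then rises to about $D^{2/3}$. If the budget is at most half of the total deviation of an optimal solution, then the rise disappears, and the exponent is $D^2/\Gamma+\sqrt D$ up to logarithmic factors.
\end{abstract}

{\bf Keywords:}
robust optimization -- budgeted uncertainty -- selection problem -- subset sum -- exact algorithms -- Exponential Time Hypothesis

\section{Introduction and literature review} \label{SIntro}

Lhomme et al.~\cite{Lhomme} classify the complexity of single-stage item selection problems under several forms of the budgeted uncertainty of Bertsimas and Sim~\cite{BS}. Among their unweighted models, the only hard one combines discrete costs with a {\it volume budget}. There, an adversary raises the cost of an item by its full deviation or not at all, and the sum of the rises may not exceed $\Gamma$. The resulting problems are shown to be $\Sigma^p_2$-hard. The same problems are polynomially solvable for $\Gamma=0$ and $\Gamma=\infty$. Moreover, if partial rises are allowed, then one of the two solutions found for these extreme budgets is optimal for any given $\Gamma$.

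This contrast leads to the question studied here: {\it which budgets between the two extremes are hard, and how hard are they?} We take the deviations to be integers and compare $\Gamma$ with the largest deviation $D$. Trying all possible numbers of selected items for each of the $D$ deviation values gives an algorithm that is exponential in $D$. One may hope to do better for $\Gamma\gg D$, because it is then difficult to prevent the adversary from spending the whole budget.

The closest earlier work concerns knapsack interdiction, where a leader deletes items and a follower packs the rest. Caprara et al.~\cite{Caprara} prove that this problem is $\Sigma^p_2$-complete and that it remains NP-hard in unary encoding. The latter proof labels the vertices of a graph by a Sidon sequence. Such labels are quadratic in the number of vertices, so this construction yields a conditional lower bound whose exponent is the square root of the capacity. Approximation algorithms are given by Chen et al.~\cite{CWZ} and Weninger~\cite{Weninger}, and a branch-and-bound algorithm by Weninger and Fukasawa~\cite{WF}. Goerigk et al.~\cite{GHW} classify two-stage selection problems with budgeted uncertainty. We are not aware of an algorithm that is subexponential in $D$, or of a lower bound that depends on the ratio $\Gamma/D$, for the problems in~\cite{Lhomme} or for knapsack interdiction.

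For a fixed selection, the adversary solves a subset sum problem. Subset sums of dense sets are described by Galil and Margalit~\cite{GM}, S\'ark\"ozy~\cite{Sarkozy}, and Bringmann and Wellnitz~\cite{BW}. The last paper also determines for which targets a dense instance can be solved in near-linear time. Our question is an analog of theirs in which the set is chosen by an opponent, and we use their structural theorem. The idea of applying that theorem to the distinct values of a multiset, together with a proximity argument, is used for the knapsack problem by Chen et al.~\cite{CLMZ}.

The problems and two parameters $\kappa$ and $\kappa'$ are defined in the next section. In Section~\ref{SAlg}, we develop exact algorithms whose running time exponents are $\kappa$ and $\kappa'$ up to logarithmic factors. They rest on a trichotomy. An optimal solution that exceeds the budget uses few distinct deviations, or its subset sums are periodic near $\Gamma$, or it is close to a reference vector computed from the two problems with $\Gamma=0$ and $\Gamma=\infty$.

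In Section~\ref{SLow}, we prove that these exponents are optimal up to logarithmic factors, for every polynomial relation between $\Gamma$ and $D$, unless the Exponential Time Hypothesis (ETH) fails. The first step replaces the Sidon labels of~\cite{Caprara} by labels of nearly linear size. The last section collects the bounds in a table and lists open questions.

\section{Formulating problems and parameters} \label{SForm}

Each item $i\in N=\{1,\ldots,n\}$ has a fixed cost $C_i$, a nominal uncertain cost $\underline c_i$ and a deviation $d_i$. The costs are non-negative rational numbers. The unit of cost is chosen so that the deviations are non-negative integers. Binary vectors $x$ and $y$ indicate the items taken at their fixed and uncertain costs, respectively. The following problem is introduced in~\cite{Lhomme}.

\medskip
{\bf Problem} {\sc Dis-Vol}:
$$\min_{(x,y)\ {\rm feasible}}\Big\{Cx+\underline cy+\max\Big\{\delta y:\ \delta_i\in\{0,d_i\},\ i\in N,\ \sum_{i\in N}\delta_i\le\Gamma\Big\}\Big\}.$$
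We study the three special cases considered there, and call them the {\it selection problems}:
\begin{itemize}
\item {\sc All}($p$), with the constraints $x=0$ and $\sum_i y_i=p$;
\item {\sc Dis-Vol}($p$), with the constraints $\sum_i(x_i+y_i)=p$ and $\sum_i x_iy_i=0$;
\item {\sc Dis-Vol}($p,k$), with the constraints $\sum_i x_i=\sum_i y_i=p$ and $\sum_i x_iy_i\ge p-k$.
\end{itemize}
The {\it state} of item $i$ is the pair $(x_i,y_i)$. The {\it type} of a solution specifies how many items are in each of the four states. Our algorithms use only the fact that feasibility is determined by the type. There are at most $(n+1)^3$ types.

Rounding $\Gamma$ down to an integer and replacing every $d_i>\Gamma$ by zero changes no objective value. After this is done, let $D=\max_i d_i$. If $D\le1$, then the budget is a cardinality budget and the problems are polynomially solvable~\cite{Lhomme}. We therefore assume $2\le D\le\Gamma$.

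For a multiset $A$ of integers from $\{1,\ldots,D\}$, denote by $\mu_v(A)$ the multiplicity of the value $v$, by $\sigma(A)$ the sum of all elements, and by $S(A)$ the set of subset sums. Put
$$\varphi(A)=\max\{t\in S(A):t\le\Gamma\}.$$
Let $A(y)$ be the multiset of the positive deviations $d_i$ with $y_i=1$. The cost of a solution is its {\it nominal cost} $Cx+\underline cy$ plus $\varphi(A(y))$. The following elementary facts are used throughout.

\begin{observation} \label{OBasic}
We have $t\in S(A)$ if and only if $\sigma(A)-t\in S(A)$. If $\sigma(A)\le\Gamma$, then $\varphi(A)=\sigma(A)$, and otherwise $\Gamma-D<\varphi(A)\le\Gamma$. Any $q$ integers contain a non-empty subfamily whose sum is divisible by $q$.
\end{observation}

We call the budget {\it strongly restricting} if $\sigma(A(y))\ge2\Gamma$ for some optimal solution. For {\sc All}($p$) and {\sc Dis-Vol}($p,k$), this holds whenever $\Gamma$ is at most half of the sum of the $p$ smallest deviations. Define
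$$\kappa=\frac{D^2}{\Gamma}+\min\big\{\Gamma^{2/5},D^{2/3}\big\},\qquad \kappa'=\frac{D^2}{\Gamma}+\sqrt D.$$
These parameters govern arbitrary and strongly restricting budgets, respectively; see Figure~\ref{FExp}. Comparing $\Gamma$ with $D^{10/7}$ shows that $\kappa\ge D^{4/7}$. Logarithms are binary, and $O^*(\cdot)$ hides a factor polynomial in the input length.

\begin{figure}[!htb]
\centering
\begin{tikzpicture}
\draw[thick,->,>=latex](0,0)--(10.5,0) node[below] {$\gamma$};
\draw[thick,->,>=latex](0,0)--(0,4.8);
\draw[very thick](0,4.2)--(4.286,1.2)--(6.667,1.867)--(10,1.867);
\draw[very thick,dashed](4.286,1.2)--(5,0.7)--(10,0.7);
\draw[dotted](0,1.2)--(4.286,1.2)--(4.286,0);
\draw[dotted](0,1.867)--(6.667,1.867)--(6.667,0);
\draw[dotted](0,0.7)--(5,0.7)--(5,0);
\node[left] at (0,4.2) {$1$};
\node[left] at (0,1.867) {$2/3$};
\node[left] at (0,1.2) {$4/7$};
\node[left] at (0,0.7) {$1/2$};
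\node[below] at (0,0) {$1$};
\node[below] at (4.286,0) {$\frac{10}{7}$};
\node[below] at (5,0) {$\frac32$};
\node[below] at (6.667,0) {$\frac53$};
\node[above] at (8.6,1.867) {$\log_D\kappa$};
\node[above] at (8.6,0.7) {$\log_D\kappa'$};
\end{tikzpicture}
\caption{Limits of $\log_D\kappa$ and $\log_D\kappa'$ for $\Gamma=D^\gamma$ and $D\to\infty$. The two curves coincide for $\gamma\le10/7$.} \label{FExp}
\end{figure}

\section{Upper bounds: exact algorithms} \label{SAlg}

Section~\ref{SSCaps} reduces the selection problems to guessing bounds on the multiplicities of the deviations. Sections~\ref{SSMany} and~\ref{SSProx} restrict the possible guesses, and Section~\ref{SSLists} enumerates them.

\subsection{Caps and dynamic programming} \label{SSCaps}

A {\it cap} is a vector $u=(u_1,\ldots,u_D)$ whose entries are non-negative integers or $\infty$. We write $A\le u$ if $\mu_v(A)\le u_v$ for all $v$. A cap $u$ is {\it safe} for $A$ if $A\le u$ and
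$$\varphi(A')\le\varphi(A)\quad\mbox{for every multiset $A'\le u$ with $\sigma(A')=\sigma(A)$.}$$

\begin{property} \label{PDP}
There is an algorithm, polynomial in $D$ and the input length, which for a given cap $u$ returns a feasible solution or nothing. If $u$ is safe for $A(y^*)$, where $(x^*,y^*)$ is optimal, then it returns an optimal solution.
\end{property}

\begin{proof}
Sort the items by deviation and assign their states in this order. For a partial solution on the items $1,\ldots,j$, record its type, the sum $\sum_{i\le j}d_iy_i\le nD$, and the number of indices $i\le j$ with $y_i=1$ and $d_i=d_j$. Discard it if $d_j>0$ and the last number exceeds $u_{d_j}$. Partial solutions with equal records have the same admissible extensions, so only one of minimum nominal cost is kept. There are $O(n^6D)$ records in total, each with four extensions.

For every attainable $\sigma$, this gives a feasible solution of minimum nominal cost subject to $A(y)\le u$ and $\sigma(A(y))=\sigma$. Evaluate $\varphi$ for these solutions by the standard subset sum recursion, and return the best one. If $u$ is safe for $A(y^*)$, then the solution found for $\sigma=\sigma(A(y^*))$ is no worse than $(x^*,y^*)$ in both the nominal cost and $\varphi$.
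\end{proof}

It remains to construct a short list of caps that contains a safe one. For solutions with few distinct deviations, a standard exchange argument suffices.

\begin{property} \label{PFew}
Put $u_v=\mu_v(A)$ if $\mu_v(A)<2D$, and $u_v=\infty$ otherwise. Then $u$ is safe for $A$.
\end{property}

\begin{proof}
Write $\mu_v=\mu_v(A)$, and let $A'\le u$ satisfy $\sigma(A')=\sigma(A)=\sigma$. We show that $S(A')\subseteq S(A)$. By symmetry, it is enough to consider $t\in S(A')$ with $t\le\sigma/2$. Among the integer vectors $0\le z\le u$ with $\sum_v vz_v=t$, choose one that minimizes the excess $\sum_v\max\{z_v-\mu_v,0\}$.

Assume that $z_v>\mu_v$ for some $v$. Then $\mu_v\ge2D$, and so $\sigma\ge2Dv$. Consider the elements of $A$ not used by $z$, that is, $\max\{\mu_w-z_w,0\}$ copies of each value $w$. Their sum is at least $\sigma-t\ge Dv$, so there are at least $v$ of them. By Observation~\ref{OBasic}, some group of at most $v$ of them has sum $jv$ with $1\le j\le D$. Using this group in place of $j$ copies of $v$ decreases the excess, a contradiction. Hence the excess is zero and $t\in S(A)$.
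\end{proof}

\subsection{Solutions with many distinct deviations} \label{SSMany}

The following statement is the combination of Theorems 4.1 and 4.2 in~\cite{BW}, specialized to sets. One can take $K=1699200$.

\begin{theorem}[Bringmann and Wellnitz~\cite{BW}] \label{TBW}
There is an absolute constant $K\ge2$ with the following property. Let $B$ be a set of $m$ distinct positive integers not exceeding $L$, where $m^2\ge KL\log(2m)$. Then there is a positive integer $q_0\le4L/m$ such that the set $B'$ of the multiples of $q_0$ in $B$ has at least $3m/4$ elements, and $S(B')$ contains every multiple of $q_0$ in $[h,\sigma(B')-h]$, where $h=KL\sigma(B')/m^2$.
\end{theorem}

An integer $a$ is a {\it period} of a set $R\subseteq\Z$ if $R+a=R$. The periods form a subgroup of $\Z$.

\begin{observation} \label{OPeriod}
Let $q$ be a positive integer, and let $q'$ be the smallest positive period of $R=S(A)+q\Z$. Then $q'$ divides $q$, and fewer than $q$ elements of $A$ are not multiples of $q'$.
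\end{observation}

Indeed, list the elements as $a_1,a_2,\ldots$, and put $R_0=q\Z$ and $R_i=R_{i-1}\cup(R_{i-1}+a_i)$. These sets are unions of residue classes modulo $q$, so $R_i\ne R_{i-1}$ for at most $q-1$ indices. For any other index, $a_i$ is a period of $R_{i-1}$. It is then a period of $R$, which is a union of translates of $R_{i-1}$.

In the rest of Section~\ref{SAlg}, $m$ is a positive integer satisfying
\begin{equation} \label{Em1}
m^2\ge4KD\log(2D)\qquad\mbox{and}\qquad m\ge(K+12)D^2/\Gamma.
\end{equation}
In particular, $m^2\ge8D$. The next property adapts Theorem 4.3 in~\cite{BW} to arbitrary multiplicities. It treats small and large elements separately, which is the source of the term $\Gamma^{2/5}$.

\begin{property} \label{PMany}
Let $A$ have more than $2m$ distinct values. Put $\sigma=\sigma(A)$ and $L=\min\{D,\sigma/m\}$. There is a positive integer $q\le4L/m\le m$ such that
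\begin{itemize}
\item[(a)] at most $2m$ elements of $A$ are not multiples of $q$;
\item[(b)] every $t\in S(A)+q\Z$ with $\omega\le t\le\sigma-\omega$ belongs to $S(A)$, where $\omega=(K+4)L^2/m+qD$.
\end{itemize}
\end{property}

\begin{proof}
Call an element {\it small} if it is at most $L$, and {\it large} otherwise. Fewer than $m$ elements are large. Hence $A$ contains a set $B$ of $m$ distinct small elements. Since $m\le D$, Theorem~\ref{TBW} applies by (\ref{Em1}), and it gives $q_0$, $B'$ and $h$. We have $q_0\le4L/m\le m$ and
\begin{equation} \label{Eh}
h\le\frac{KL^2}{m},\qquad h\le\frac{\sigma(B')}4,\qquad q_0D\le\frac{\sigma(B')}2.
\end{equation}
These inequalities follow from $\sigma(B')\le mL$, from $m^2\ge4KL$, and from $\sigma(B')\ge q_0(3m/4)^2/2$ together with $m^2\ge8D$, respectively.

Let $A_0$ consist of the small elements, and let $q$ be the smallest positive period of $R=S(A_0)+q_0\Z$. By Observation~\ref{OPeriod}, $q\le q_0$, and fewer than $q_0\le m$ small elements are not multiples of $q$. This proves (a).

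For (b), we may assume by symmetry that $t\le\sigma/2$. Write $t\equiv\sigma(Z_1)+\sigma(Z_0)\pmod q$, where $Z_1\subseteq A\setminus A_0$ and $Z_0\subseteq A_0$. After removing subfamilies with sums divisible by $q$, we have $|Z_1|<q$. Since $q$ is a period of $R$, the number $t-\sigma(Z_1)$ lies in $R$. We can therefore choose a new $Z_0\subseteq A_0$ for which the congruence holds modulo $q_0$. Take it inclusion-minimal. Then $|Z_0|<q_0$, and $Z_0$ contains no multiple of $q_0$. Thus $Z_0\cup Z_1\subseteq A\setminus B'$ and
$$\sigma(Z_0\cup Z_1)\le q_0L+qD\le\omega-h\le t-h.$$

Among all $Z\subseteq A\setminus B'$ with $\sigma(Z)\equiv t\pmod{q_0}$ and $\sigma(Z)\le t-h$, choose one with the largest sum. The number $t'=t-\sigma(Z)$ is a multiple of $q_0$, and $t'\ge h$. If at least $q_0$ elements of $A$ lie outside $B'\cup Z$, then some of them have a positive sum that is divisible by $q_0$ and is at most $q_0D$. The choice of $Z$ then implies $t'<h+q_0D$. If fewer than $q_0$ elements lie outside $B'\cup Z$, then
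$$t'\le\frac{\sigma-\sigma(Z)}2\le\frac{\sigma(B')+q_0D}2.$$
In both cases, (\ref{Eh}) gives $t'\le\frac34\sigma(B')\le\sigma(B')-h$. Hence $t'\in S(B')$, and $t\in S(A)$.
\end{proof}

\subsection{Solutions that barely exceed the budget} \label{SSProx}

Property~\ref{PMany}(b) does not determine $\varphi(A)$ if $\sigma(A)$ is only slightly larger than $\Gamma$. However, an optimal solution of this kind is nearly optimal for $\Gamma=0$ and for $\Gamma=\infty$ at the same time. These are the two problems that solve the continuous case in~\cite{Lhomme}. In the discrete case, their reduced costs confine the multiplicities. Below, $\dist(v,\Theta)=\min_{\theta\in\Theta}|v-\theta|$.

\begin{property} \label{PProx}
For every feasible type, one can compute in $O^*(D)$ time a vector $\hat\mu\in\{0,\ldots,n\}^D$ and a non-empty set $\Theta$ of at most four rational numbers with the following property. If an optimal solution $(x,y)$ has this type and $A=A(y)$ satisfies $\sigma(A)>\Gamma$, then
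$$\sum_{v=1}^D\dist(v,\Theta)\,|\mu_v(A)-\hat\mu_v|\le2\big(\sigma(A)-\Gamma+2D\big).$$
\end{property}

\begin{proof}
For a state $s=(s',s'')\in\{0,1\}^2$, put $f^0_i(s)=C_is'+\underline c_is''$ and $f^\infty_i(s)=f^0_i(s)+d_is''$. For $j\in\{0,\infty\}$, let $F^j$ be the minimum of $\sum_if^j_i(s_i)$ over the assignments of states $s_1,\ldots,s_n$ that have the given type. This is a transportation problem, so its linear relaxation is integral. An optimal dual solution consists of numbers $\alpha^j_i$ and $\theta^j_s$ such that
$$r^j_i(s):=f^j_i(s)-\alpha^j_i-\theta^j_s\ge0\qquad\mbox{and}\qquad\sum_ir^j_i(s_i)=\sum_if^j_i(s_i)-F^j$$
for every assignment of the given type. Put $\pi_i(s)=r^0_i(s)+r^\infty_i(s)$, and let $\hat s_i$ minimize $\pi_i$. Define $\hat\mu_v$ as the number of items with $d_i=v$ and $\hat s''_i=1$. Finally, put $\theta_s=\theta^\infty_s-\theta^0_s$ and
$$\Theta=\big\{\theta_{(a,1)}-\theta_{(b,0)}:\ a,b\in\{0,1\}\big\}.$$

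Now let $s_i=(x_i,y_i)$. The solutions attaining $F^0$ and $F^\infty$ are feasible, and their worst-case costs are at most $F^0+\Gamma$ and $F^\infty$. Since $(x,y)$ is optimal and $\varphi(A)>\Gamma-D$,
$$\sum_ir^0_i(s_i)\le\Gamma-\varphi(A)<D,\qquad\sum_ir^\infty_i(s_i)\le\sigma(A)-\varphi(A)<\sigma(A)-\Gamma+D.$$
Thus $\sum_i\pi_i(s_i)\le\sigma(A)-\Gamma+2D$.

Consider an item with $y_i\ne\hat s''_i$. Its states $s_i$ and $\hat s_i$ are $(a,1)$ and $(b,0)$ in some order, and
$$\big(r^\infty_i-r^0_i\big)(a,1)-\big(r^\infty_i-r^0_i\big)(b,0)=d_i-\big(\theta_{(a,1)}-\theta_{(b,0)}\big).$$
As the reduced costs are non-negative, it follows that $\dist(d_i,\Theta)\le\pi_i(s_i)+\pi_i(\hat s_i)\le2\pi_i(s_i)$. For each $v$, at least $|\mu_v(A)-\hat\mu_v|$ such items have deviation $v$. Summing over these items proves the inequality.
\end{proof}

\subsection{Enumerating the caps} \label{SSLists}

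For an arbitrary budget, we require in addition to (\ref{Em1}) that
\begin{equation} \label{Em2}
m\ge\min\{\Gamma^{2/5},D^{2/3}\}.
\end{equation}
Put $Q=16(4K+19)m^2$, and form three lists of caps.
\begin{itemize}
\item The list $U_1$ contains the caps with at most $2m$ non-zero entries, each from $\{1,\ldots,2D-1,\infty\}$.
\item The list $U_2$ contains, for each $q'\in\{1,\ldots,D\}$, the caps that equal $\infty$ at all multiples of $q'$ and whose other entries sum to at most $m$.
\item The list $U_3$ is built for each feasible type and each $q\in\{1,\ldots,D\}$. Take $\hat\mu$ and $\Theta$ from Property~\ref{PProx}. Order the multiples of $q$ in $\{1,\ldots,D\}$ as $v_1,v_2,\ldots$ by non-decreasing distance from $\Theta$. Include every $u\in\{0,\ldots,n\}^D$ whose entries at the non-multiples of $q$ sum to at most $2m$ and which satisfies
\begin{equation} \label{EU3}
\sum_{j>4}(j-4)\,|u_{v_j}-\hat\mu_{v_j}|\le Q.
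\end{equation}
\end{itemize}

We will take $m=O(D)$, so that $Q=O(D^2)$. The lists $U_1$ and $U_2$ have $D^{O(m)}$ members. If the sum in (\ref{EU3}) has $\ell$ non-zero terms, then $\ell(\ell+1)/2\le Q$, and so $\ell=O(m)$. Hence a member of $U_3$ is specified by the type, the number $q$, the entries at $v_1,\ldots,v_4$, and $O(m)$ further positions, each with an integer of absolute value at most $Q$. All three lists can therefore be generated in $O^*(D^{O(m)})$ time.

\begin{property} \label{PLists}
Let $(x,y)$ be optimal and $A=A(y)$. Under (\ref{Em1}) and (\ref{Em2}), some cap in $U_1\cup U_2\cup U_3$ is safe for $A$. If $\sigma(A)\ge2\Gamma$, then some cap in $U_1\cup U_2$ is safe for $A$ under (\ref{Em1}) alone.
\end{property}

\begin{proof}
Write $\sigma=\sigma(A)$. If $\sigma\le\Gamma$, then the cap $(\infty,\ldots,\infty)\in U_2$ is safe. If $A$ has at most $2m$ distinct values, then Property~\ref{PFew} gives a safe cap in $U_1$. Otherwise, take $L$, $q$ and $\omega$ from Property~\ref{PMany}. By (\ref{Em1}),
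\begin{equation} \label{Eomega}
\omega+D\le(K+4)D^2/m+2qD\le(K+12)D^2/m\le\Gamma.
\end{equation}

Consider first the case $\sigma-\Gamma\ge\omega$, which includes the case $\sigma\ge2\Gamma$. Let $q'$ be the smallest positive period of $R=S(A)+q\Z$. Put $u_v=\infty$ if $q'$ divides $v$, and $u_v=\mu_v(A)$ otherwise. Observation~\ref{OPeriod} shows that $u\in U_2$. Every $A'\le u$ satisfies $S(A')\subseteq S(A)+q'\Z\subseteq R$. Assume that $t=\varphi(A')$ exceeds $\varphi(A)$. Then $t\in R$ and
$$\omega\le\Gamma-D<t\le\Gamma\le\sigma-\omega.$$
Property~\ref{PMany}(b) gives $t\in S(A)$, contrary to the definition of $\varphi(A)$. Hence $u$ is safe.

Now let $0<\sigma-\Gamma<\omega$. Then $\sigma<2\Gamma$ by (\ref{Eomega}), so $L\le\min\{D,2\Gamma/m\}$. Together with (\ref{Em2}), this yields
$$L^2/m\le\min\{D^2/m,\ 4\Gamma^2/m^3\}\le4m^2.$$
Since $D\le m^2$, we obtain $\sigma-\Gamma+2D\le\omega+2D\le(4K+19)qm^2$. Take $\hat\mu$ and $\Theta$ for the type of $(x,y)$. By Property~\ref{PProx},
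$$\sum_j\dist(v_j,\Theta)\,|\mu_{v_j}(A)-\hat\mu_{v_j}|\le qQ/8.$$
At most $4(2\rho/q+1)$ multiples of $q$ lie within distance $\rho$ of $\Theta$, so $\dist(v_j,\Theta)\ge q(j-4)/8$. Therefore the cap $u=(\mu_1(A),\ldots,\mu_D(A))$ satisfies (\ref{EU3}). It belongs to $U_3$ by Property~\ref{PMany}(a), and it is clearly safe for $A$.
\end{proof}

The algorithm applies Property~\ref{PDP} to every listed cap and outputs the best solution found. Since $\kappa\ge D^{4/7}$, conditions (\ref{Em1}) and (\ref{Em2}) can be met with $m=O(\kappa)$. Condition (\ref{Em1}) alone can be met with $m=O(\kappa'\sqrt{\log D})$ and $m=O(D)$. We have proved the following theorem.

\begin{theorem} \label{TAlg}
The problems {\sc All}$(p)$, {\sc Dis-Vol}$(p)$ and {\sc Dis-Vol}$(p,k)$ can be solved in $O^*(2^{O(\kappa\log D)})$ time. Instances with a strongly restricting budget can be solved in $O^*(2^{O(\kappa'\log^{3/2}D)})$ time.
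\end{theorem}

\section{Lower bounds} \label{SLow}

ETH implies that {\sc Vertex Cover} in graphs with $\nu$ vertices and maximum degree three cannot be solved in $2^{o(\nu)}$ time; see Impagliazzo et al.~\cite{IPZ} and Johnson and Szegedy~\cite{JS}. Section~\ref{SSAvoid} translates this problem into a problem about small integers. Sections~\ref{SSStrong} and~\ref{SSGen} embed the latter into instances with prescribed budgets.

It suffices to treat {\sc All}($p$). This problem is obtained from {\sc Dis-Vol}($p$) by making all $C_i$ prohibitively large. It is obtained from {\sc Dis-Vol}($p,k$), for any $k$, by setting $C=0$, since $x=y$ is then feasible at no cost.

\subsection{Encoding a graph by small integers} \label{SSAvoid}

Sidon labels, as used by Babai and S\'os~\cite{BaSo} and in~\cite{Caprara}, give different sums to all pairs of vertices. We only need edges and non-edges to have different sums, and we are free to subdivide the edges. We route them through a permutation network, a device familiar from probabilistically checkable proofs~\cite{PS}. The additional task is to prevent the sums from creating unwanted edges.

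\begin{property} \label{PLabel}
Let $H$ be a graph with $\nu\ge2$ vertices and maximum degree at most three. In polynomial time, one can construct an integer $\Lambda=O(\log\nu)$, the graph $G$ obtained by inserting $4\Lambda$ vertices into every edge of $H$, and distinct positive integer labels $\lambda(w)\le M=O(\nu\log\nu)$ of the vertices of $G$, such that no pair of distinct non-adjacent vertices has the same label sum as an edge.
\end{property}

\begin{proof}
Choose $r$ with $3\nu\le2^r<6\nu$ and put $\Lambda=2r-1$. Number the vertices of $H$, and also its edges, consecutively from zero. Split every edge into two half-edges. The half-edges $\eta$ at a vertex $w$ receive distinct initial positions $z_0(\eta)\in\{3w,3w+1,3w+2\}$. The two halves of edge $e$ receive the final positions $z_\Lambda(\eta)=e$ and $z_\Lambda(\eta')=2^r-1-e$. Both $z_0$ and $z_\Lambda$ are injective maps into $\{0,\ldots,2^r-1\}$.

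Every permutation of $\{0,\ldots,2^r-1\}$ can be decomposed in polynomial time into $2r-1$ permutations, the $\ell$-th of which changes no binary digit except digit $h_\ell=|r-\ell|$; see Bene\v{s}~\cite{Benes} and Waksman~\cite{Waksman}. This gives injective maps $z_0,z_1,\ldots,z_\Lambda$ such that $z_{\ell-1}(\eta)$ and $z_\ell(\eta)$ differ at most in digit $h_\ell$. The {\it kind} of the pair $(\eta,\ell)$ is the triple $(a,a',a'')$, where $a$ and $a'$ are the digits number $h_\ell$ of $z_{\ell-1}(\eta)$ and $z_\ell(\eta)$, and $a''$ is their common digit number $h_\ell-1$. If $h_\ell=0$, put $a''=0$.

For a half-edge $\eta$ at $w$, create the path
$$w,\ {\rm in}(\eta,1),\ {\rm out}(\eta,1),\ \ldots,\ {\rm in}(\eta,\Lambda),\ {\rm out}(\eta,\Lambda).$$
For each edge, join the last vertices of the paths of its two halves. This is the graph $G$. Use 17 colors: one for the original vertices, one for the in-vertices of each kind, and one for the out-vertices of each kind. Assign the coordinates
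$$w\mapsto(0,-3w),\qquad{\rm in}(\eta,\ell)\mapsto(\ell,z_{\ell-1}(\eta)),\qquad{\rm out}(\eta,\ell)\mapsto(-\ell,-z_\ell(\eta)).$$
We claim that two distinct vertices are adjacent if and only if they are
\begin{itemize}
\item[(i)] an original vertex and an in-vertex with coordinate sum $(1,0)$, $(1,1)$ or $(1,2)$; or
\item[(ii)] an in-vertex and an out-vertex with coordinate sum $(1,0)$; or
\item[(iii)] two out-vertices with coordinate sum $(-2\Lambda,1-2^r)$; or
\item[(iv)] an in-vertex and an out-vertex of the same kind $(a,a',a'')$ with coordinate sum $(0,(a-a')2^j)$ for some integer $j\ge0$.
\end{itemize}
Every edge satisfies one of these conditions. Conversely, the choice of $z_0$ and $z_\Lambda$ and the injectivity of the maps $z_\ell$ show that the pairs in (i)--(iii) are edges. A pair in (iv) has the form ${\rm in}(\eta,\ell)$, ${\rm out}(\eta',\ell)$, where
$$z_\ell(\eta')=z_{\ell-1}(\eta)+(a'-a)2^j,\qquad z_\ell(\eta)=z_{\ell-1}(\eta)+(a'-a)2^{h_\ell}.$$
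If $a=a'$, then $z_\ell(\eta')=z_\ell(\eta)$. Let $a\ne a'$. Two non-negative integers at distance $2^j$ differ exactly in a block of consecutive binary digits, the lowest of which is digit $j$. The numbers $z_\ell(\eta')$ and $z_{\ell-1}(\eta)$ differ in digit $h_\ell$, and they agree in digit $h_\ell-1$ if it exists. Hence $j=h_\ell$, and again $z_\ell(\eta')=z_\ell(\eta)$. In both cases $\eta'=\eta$, which proves the claim.

Give the vertex with color $c\in\{0,\ldots,16\}$ and coordinates $(\ell,z)$ the label
$$2^c+2^{18}\big((\ell+\Lambda)+(4\Lambda+1)(z+2^r)\big).$$
The labels are distinct, positive and of size $O(\Lambda2^r)$. The sum of two labels determines the unordered pair of colors and the coordinate sum. By the claim, it determines whether the two vertices are adjacent.
\end{proof}

Consider the following auxiliary problem.

{\sc Avoid}: Given an integer $T\ge2$, positive integers $b_i<T$ for $i\in I$, where $|I|\le T$, and an integer $0\le\tau\le|I|$, such that every subfamily with sum $T$ has exactly three members, can $\tau$ of the numbers be deleted so that no remaining subfamily has sum $T$?

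\begin{property} \label{PAvoid}
Under ETH, {\sc Avoid} cannot be solved in $2^{o(T/\log T)}$ time.
\end{property}

\begin{proof}
We follow the scheme of~\cite{Caprara} with the new labels. Suppose that we have to decide whether $H$ has a vertex cover of size at most $\tau_0\le\nu$. Inserting two vertices into an edge increases the minimum size of a cover by exactly one (Poljak~\cite{Poljak}). So the question is whether $G$ has a cover of size at most $\tau=\tau_0+2\Lambda|E(H)|$.

Put $T=45M$. Create the number $10M+\lambda(w)\in(10M,11M]$ for each vertex $w$ of $G$, and the number $25M-\lambda(w)-\lambda(w')\in[23M,25M)$ for each edge $ww'$. There are at most $M+3M/2\le T$ numbers.

Two edge numbers sum to more than $T$. Four vertex numbers sum to less than $T$, and five sum to more. Hence a subfamily with sum $T$ contains exactly one edge number. Its vertex numbers then sum to a value in $(20M,22M]$, so there are exactly two of them. The two vertices have the label sum of an edge, and by Property~\ref{PLabel} they are adjacent.

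Deleting the numbers of a vertex cover therefore destroys all subfamilies with sum $T$. Conversely, a successful deletion contains, for every edge, the number of this edge or of one of its ends. Replacing each deleted edge by one of its ends gives a cover of size at most $\tau$. Since $T=O(\nu\log\nu)$, the statement follows.
\end{proof}

\subsection{Strongly restricting budgets} \label{SSStrong}

In the next two theorems, the constants in $\Theta(\cdot)$ depend only on $\gamma$.

\begin{theorem} \label{TStrong}
Fix a rational $\gamma\ge1$. Under ETH, none of the selection problems can be solved in $O^*(2^{o(\kappa'/\log D)})$ time on the instances with $\Gamma=\Theta(D^\gamma)$, even if the budget is strongly restricting and $\underline c=0$.
\end{theorem}

\begin{proof}
Take an instance of {\sc Avoid} and an integer $g\ge3$, specified below. Create one item for each $i\in I$ and $\tau+2g+2$ padding items with deviation $D$. Put $\underline c=0$ and $p=n-\tau$. Every selection contains at least $2g+2$ padding items. We will have $\Gamma\le(g+1)D$, so the budget is strongly restricting.

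For $\gamma\le3/2$, put
$$g=2+\big\lceil T^{(\gamma-1)/(2-\gamma)}\big\rceil,\qquad D=(g+1)T,\qquad\Gamma=gD-T,\qquad d_i=D-b_i,\ i\in I.$$
Any $g-1$ deviations sum to less than $\Gamma$, and any $g+1$ sum to at least $(g+1)(D-T)=gD>\Gamma$. A group of $g$ deviations has sum $\Gamma$ exactly when its numbers $b_i$ sum to $T$. Here $D=\Theta(T^{1/(2-\gamma)})$, $\Gamma=\Theta(D^\gamma)$ and $\kappa'=\Theta(D^{2-\gamma})=\Theta(T)$.

For $\gamma>3/2$, put
$$D=T^2,\qquad g=2+\lceil D^{\gamma-1}\rceil,\qquad\Gamma=gD+T,\qquad d_i=b_i,\ i\in I.$$
Since $\sum_{i\in I}b_i<D$, a group has sum $\Gamma$ exactly when it consists of $g$ padding items and numbers $b_i$ with sum $T$. Here $\Gamma=\Theta(D^\gamma)$ and $\kappa'=\Theta(\sqrt D)=\Theta(T)$.

In both cases, a selection costs $\Gamma$ if and only if its numbers $b_i$ contain a subfamily with sum $T$. Omitting a padding item instead of an item from $I$ never helps to avoid such a subfamily. Thus the optimum is below $\Gamma$ if and only if the answer to {\sc Avoid} is ``yes''. The instance has size polynomial in $T$, and $\log D=\Theta(\log T)$, so Property~\ref{PAvoid} applies.
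\end{proof}

All numbers in this reduction are polynomially bounded. As a by-product, the selection problems are strongly NP-hard, which is asked in~\cite{Lhomme}; for this conclusion alone, the labels of~\cite{Caprara} would suffice. The smaller labels determine the complexity in terms of the budget up to one logarithmic factor in the exponent.

\begin{corollary} \label{CGamma}
The selection problems can be solved in $O^*(2^{O(\Gamma)})$ time. Under ETH, they cannot be solved in $O^*(2^{o(\Gamma/\log\Gamma)})$ time.
\end{corollary}

\begin{proof}
The adversary never uses more than $\lfloor\Gamma/v\rfloor$ copies of $v$. Hence the cap with $u_v=\mu_v(A)$ for $\mu_v(A)<\lfloor\Gamma/v\rfloor$, and $u_v=\infty$ otherwise, is safe for $A$. There are at most $\prod_{v=1}^D(\Gamma/v+1)=\binom{\Gamma+D}{D}\le4^\Gamma$ such caps. The lower bound is Theorem~\ref{TStrong} for $\gamma=1$.
\end{proof}

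\subsection{Arbitrary budgets} \label{SSGen}

We now show that the case handled by the list $U_3$ is indeed harder. The adversary exhausts the budget if and only if $\sigma(A)-\Gamma\in S(A)$. The difficulty for a reduction is that this target moves with the selection, so the decision maker can steer it into an easily found gap of $S(A)$. We arrange that every gap within reach saves exactly one unit. Small nominal costs then push the target to the last possible gap, and the existence of this gap encodes {\sc Avoid}.

\begin{theorem} \label{TGen}
Fix a rational $\gamma\ge1$. Under ETH, none of the selection problems can be solved in $O^*(2^{o(\kappa/\log D)})$ time on the instances with $\Gamma=\Theta(D^\gamma)$.
\end{theorem}

\begin{proof}
For $\gamma\le10/7$, we have $\kappa=\Theta(\kappa')$, and Theorem~\ref{TStrong} applies. Let $\gamma>10/7$. Given an instance of {\sc Avoid}, we construct one instance of {\sc All}($p$) for each $\beta^*\in\{0,\ldots,T^2\}$.

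{\it Construction.} Put
$$W=2T+1,\quad g=4\lceil\sqrt T\rceil,\quad P=gW+T+2,\quad t^*=gP-T,\quad\Delta=gW/2.$$
Then $P=\Theta(T^{3/2})$, $T^2+T\le gP/4$, and for every $j$,
\begin{equation} \label{ELayer}
(j+1)(P-W)=jP-T+1+(g-j)W.
\end{equation}
An item with {\it offset} $b$ is an item with deviation $3(P-b)$. For an integer $E\ge2g$, specified at the end, create
\begin{itemize}
\item a {\it free} item with offset $b_i$ for each $i\in I$;
\item {\it regular} items: $E$ with offset $0$, $2g$ with offset $W$, and two with each of the offsets $T+1,\ldots,2T$;
\item two {\it special} items with deviations $1$ and $3\Delta+1$.
\end{itemize}
Put $p=n-\tau$. Let $\sigma_0$ be the total deviation of the regular and special items plus $3P(|I|-\tau)$. Put
$$\Gamma=\sigma_0-3\beta^*-3t^*,\qquad\varepsilon=\frac1{T^2+1},\qquad V=(|I|-\tau)(\Gamma+1)+\varepsilon\beta^*+\Gamma-1.$$
Each of the $E+2g+2T$ regular items has deviation at least $2P$, and $3\beta^*+3t^*\le4gP$. The largest deviation is $3P$. Therefore,
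\begin{equation} \label{EGamma}
2P(E+2T)\le\Gamma\le3Pn=O(P(E+T)).
\end{equation}
The free item $i$ has nominal cost $\Gamma+1+\varepsilon b_i$. All other nominal costs are zero.

A selection with more than $|I|-\tau$ free items costs more than $V$. We may thus restrict attention to selections that consist of all regular and special items and $|I|-\tau$ free items. Fix such a selection. Let $A$ be its multiset of deviations, and let $\beta\in[0,T^2]$ be the sum of its free offsets. Its cost is $(|I|-\tau)(\Gamma+1)+\varepsilon\beta+\varphi(A)$, and
$$\sigma(A)-\Gamma=3t,\qquad\mbox{where}\quad t=t^*+\beta^*-\beta\in[t^*-T^2,t^*+T^2].$$
By Observation~\ref{OBasic}, $\varphi(A)=\Gamma$ if and only if $3t\in S(A)$. Likewise, $3t+1\in S(A)$ implies $\varphi(A)\ge\Gamma-1$.

{\it Sums of regular items.} For $1\le j\le2g$, let $J_j=[j(P-W),\,jP-T-1]$. We claim that, for every integer $t'\in J_j$, some $j$ regular items have total deviation $3t'$. Their offsets must sum to $s=jP-t'\in[T+1,jW]$. Write $s=aW+e$ with $0\le e<W$. If $e=0$, take $a$ offsets $W$. If $e>T$, take also the offset $e$. If $1\le e\le T$, then $a\ge1$, and we take $a-1$ offsets $W$ and the offsets $T+1$ and $T+e$. Each case uses $\lceil s/W\rceil\le j$ items, and zero offsets complete the group.

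{\it If $t>t^*$, then $\varphi(A)=\Gamma$.} By (\ref{ELayer}), the interval $J_{g+1}$ starts at $t^*+1$, and for $j\ge g+1$ the interval $J_{j+1}$ starts no later than at $jP-T$. Hence $J_{g+1},\ldots,J_{2g}$ cover all integers from $t^*+1$ to $2gP-T-1\ge t^*+T^2$, and $3t\in S(A)$.

{\it If $t\le t^*$, then $\varphi(A)\ge\Gamma-1$.} Let $j$ be the largest integer with $j(P-W)\le t$. Since $3gP/4\le t\le t^*$, we have $3g/4\le j\le g$. If $t\in J_j$, then the first special item gives $3t+1\in S(A)$. Otherwise, (\ref{ELayer}) yields $jP-T\le t\le jP-T+gW/4$, and so
$$j(P-W)\le jP-T-gW/2\le t-\Delta\le jP-T-gW/4.$$
Thus $t-\Delta\in J_j$, and the second special item gives $3t+1\in S(A)$.

{\it If $t=t^*$, then $\varphi(A)=\Gamma$ if and only if some selected free offsets sum to $T$.} A group with total deviation $3t^*$ contains no special item, as is seen modulo 3. It has exactly $g$ members, because $(g-1)P<t^*<(g+1)(P-W)$. Its offsets therefore sum to $T$. All non-zero regular offsets exceed $T$, so this sum comes from free items. Conversely, three free items with offset sum $T$ can be completed by $g-3$ items with offset zero.

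{\it Equivalence.} Suppose that the selection costs at most $V$. We have $\varphi(A)\ge\Gamma-1$ and $\varepsilon\beta^*<1$, so $\varphi(A)=\Gamma-1$ and $\beta\le\beta^*$. Then $t\ge t^*$, and $t>t^*$ is excluded. Hence $t=t^*$, and the omitted free items solve {\sc Avoid}. Conversely, take a solution of {\sc Avoid}, and let $\beta^*$ be the sum of the remaining numbers. The corresponding selection has $t=t^*$ and costs exactly $V$. Thus the answer to {\sc Avoid} is ``yes'' if and only if one of the $T^2+1$ instances has optimum at most $V$.

{\it Parameters.} For $\gamma\ge5/3$, take $E=2g+\lceil P^{\gamma-1}\rceil$. Then $D=3P$ and $E=\Omega(T)$. By (\ref{EGamma}), $\Gamma=\Theta(D^\gamma)$, and $\kappa=\Theta(D^{2/3})=\Theta(T)$.

For $10/7<\gamma<5/3$, take $E=2g$, so that $\Gamma=\Theta(T^{5/2})$. Without changing $p$, add an item with deviation $D=\lceil\Gamma^{1/\gamma}\rceil$ and nominal cost $V+1$. It occurs in no selection of cost at most $V$. For large $T$, we have $3P\le D\le\Gamma$, so its deviation is the largest one. Now $\Gamma=\Theta(D^\gamma)$ and $\kappa=\Theta(\Gamma^{2/5})=\Theta(T)$.

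In both cases, the instances have size polynomial in $T$, and $\log D=\Theta(\log T)$. Property~\ref{PAvoid} completes the proof.
\end{proof}

\section{Conclusions} \label{SConc}

Table~\ref{TabRes} shows how the complexity of the three selection problems depends on the budget. An entry $e$ means that time $O^*(2^{D^{e+o(1)}})$ suffices and that, under ETH, the number $e$ cannot be decreased. The two exponents differ exactly for $\gamma>10/7$. The difference is caused by optimal solutions whose total deviation lies between $\Gamma$ and $2\Gamma$.

\begin{table}[!htbp]
\centering
\begin{tabular}{|l|c|c|}
\hline
Budget $\Gamma=\Theta(D^\gamma)$ & Arbitrary & Strongly restricting\\ \hline\hline
$1\le\gamma\le10/7$ & $2-\gamma$ & $2-\gamma$\\ \hline
$10/7\le\gamma\le3/2$ & $2\gamma/5$ & $2-\gamma$\\ \hline
$3/2\le\gamma\le5/3$ & $2\gamma/5$ & $1/2$\\ \hline
$\gamma\ge5/3$ & $2/3$ & $1/2$\\ \hline\hline
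Reference & Theorems~\ref{TAlg} and~\ref{TGen} & Theorems~\ref{TAlg} and~\ref{TStrong}\\ \hline
\end{tabular}
\caption{Optimal exponents for {\sc All}($p$), {\sc Dis-Vol}($p$) and {\sc Dis-Vol}($p,k$)} \label{TabRes}
\end{table}

Several questions remain open. Our upper and lower bounds differ by a factor $\log^2D$ in the exponent, and by $\log^{5/2}D$ for strongly restricting budgets. The proof of Theorem~\ref{TGen} uses nominal costs that differ by less than one unit of deviation. For $\gamma>10/7$ and integer or zero nominal costs, we only know that the exponent lies between the two columns of the table. It would also be interesting to find the exponents for pairwise distinct deviations, and for feasible sets such as spanning trees and paths, to which Property~\ref{PProx} does not apply.

\end{document}
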